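# Consistent Privacy: The Price of Giving the Same Answer Twice

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A statistical database that adds fresh noise to each response gives different answers to the same question. Blum, Dwork, McSherry and Nissim set aside the obvious remedy, recording answers and repeating them, because equivalence of queries can be hard or impossible to decide. We ask whether an efficient private database can give equivalent queries equal answers anyway.

It can, at a cost that we determine up to a constant factor. For $T$ adaptive counting queries on $n$ rows and $\delta\le n^{-2}$, the optimal error under $(\epsilon,\delta)$-differential privacy is $\Theta(\min\{n,\,2^T\log(1/\delta)/\epsilon\})$. Without the requirement, error of order $\sqrt{T\log(1/\delta)}/\epsilon$ suffices. For queries arriving in batches of sizes $T_1,\dots,T_k$, the factor $2^T$ becomes $\prod_i(T_i+1)$. Asking only that the answers be close does not help: for large $T$, even error $n/8$ does not allow equivalent queries to be answered more closely than independent noise answers them, up to a constant factor. These lower bounds hold for 3-CNF queries if and only if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Undecidability, in contrast, costs at most a factor of $2T$ in the error.

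## 1. INTRODUCTION

Suppose that we run a query service for a census. One user asks how many residents are at least 65. Another asks how many are not under 65. We must perturb our responses to protect the residents, but we would like the two users to be told the same number. Call a database *consistent* if it gives equal answers to queries that define the same predicate, however they are written.

The SuLQ primitive of Blum, Dwork, McSherry and Nissim [3] is not consistent. It adds to each of $T$ counts independent noise of magnitude about $\sqrt{TL}/\epsilon$, where $L=\ln(1/\delta)$ throughout. The first footnote of [3] considers recording the responses, and objects that recognizing an equivalent query may be intractable or even undecidable. That objection applies to one method of achieving consistency. A consistent database is free to give equal answers to inequivalent queries too, so it is not clear that it must recognize anything.

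One shortcut is to repeat an answer exactly when two queries select the same rows of the database. This is not private. An analyst asks for the number of diabetics, and then for the number of diabetics other than Z. Unequal answers reveal that Z is diabetic.

A better idea is to round the true count to a coarse grid with a random offset. Equivalent queries have equal counts and so get equal answers, and a single row matters only when a count lands next to a rounding boundary. Unfortunately, an adaptive analyst can locate a boundary by binary search. The database can postpone the choice of offset and steer it away from the queries, but each query can halve the room that is left. This suggests a grid of width about $2^T$.

We show that this scheme can be made private and that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, *no efficient mechanism does better*. The errors are as follows, each capped at $n$. Theorem 1 proves the last three and shows that they are tight.

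| Requirement | Error |
|---|---|
| none [3, 7] | $\sqrt{TL}/\epsilon$ |
| consistent, one batch of $T$ queries | $TL/\epsilon$ |
| consistent, batches of sizes $T_1,\dots,T_k$ | $\prod_i(T_i+1)\cdot L/\epsilon$ |
| consistent, $T$ adaptive queries | $2^TL/\epsilon$ |

Thus consistency reduces the useful life of a database from about $n^2$ adaptive queries to about $\log n$. On a billion rows, thirty queries can force an error of ten million.

One might settle for answers that nearly agree, and accept a large error in exchange. Theorem 2 rules this out. Once $T$ exceeds a constant multiple of $L$, any efficient mechanism with error at most $n/8$ can be made to give two equivalent queries answers that differ by $\Omega(\min\{n,\sqrt{TL}/\epsilon\})$. This is the size of the SuLQ noise itself.

Finally, we return to the two obstacles named in the footnote. Intractability is exactly the right one: for any query language that allows case distinctions, the exponential bound can be beaten if and only if equivalence has small circuits (Theorem 3). Undecidability is not: without a time bound, arbitrary total programs can be answered consistently with error polynomial in $T$ (Theorem 4).

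### 1.1 Additional Related Work

Consistent noise is widely used in practice. The cell key method of official statistics derives the noise from the set of contributing rows [23], and Diffix uses a related "sticky" noise. Both have been attacked [1, 12], and Rinott, O'Keefe, Shlomo and Skinner [19] point out that giving the same participants the same perturbation conflicts with differential privacy. These are the closest results we know. They concern particular schemes, whereas ours concern all efficient mechanisms and a weaker requirement.

The word "consistency" is also used for the stronger demand that all answers come from a single synthetic database [2]. Producing such a database is hard under cryptographic assumptions [10, 25]. For mechanisms with unrestricted output, Ullman [24] shows from one-way functions that $n^{2+o(1)}$ counting queries are hard to answer; see also [16]. Our bounds take effect at $\log n$ queries. Bun, Steinke and Ullman [5] separate offline, online and adaptive queries with no consistency requirement, in part by a binary search attack.

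Several of our tools are borrowed. Shifting a grid before rounding is due to Saks and Zhou [20] and is basic to replicable learning [15]. Hoza and Klivans [14] choose the shift so as to avoid the values being rounded. We choose it with the exponential mechanism [18] and release stable values exactly, in the manner of [8]. Hiding the behavior of a query outside the database is usually done by encryption [13, 24]; we use worst-case hardness and a standard minimax argument [17]. Tracing along a chain of nested sets appears in [4]. Section 5.4 uses the fingerprinting code of Tardos [22], which was brought to privacy in [6] and combined with group privacy in [21].

### 1.2 Paper Outline

Section 2 gives the definitions. Section 3 states the results and comments on them. Section 4 contains the two algorithms, and Section 5 proves the lower bounds.

## 2. DEFINITIONS

A *database* $X$ is a tuple of at most $n$ rows, which are strings in $\{0,1\}^d$ unless we say otherwise. Two databases are *neighbors* if one is obtained from the other by deleting a row. A *query* is a description of a predicate on rows, and its *count* is the number of rows of $X$ that satisfy it. Two queries are *equivalent* if they agree on every possible row. We write $[j]=\{1,\dots,j\}$ and $[0]=\emptyset$.

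A *schedule* is a list of positive integers $T_1,\dots,T_k$ with sum $T$. In round $i$ the analyst submits $T_i$ queries, chosen in view of the earlier answers. The *mechanism*, which is randomized and may keep state, answers each with an integer between $0$ and $n$. Put

$$K_i=\prod_{j\le i}(T_j+1),\qquad K=K_k .$$

The *fully adaptive* schedule has every $T_i=1$, and so $K=2^T$.

**DEFINITION 1 (PRIVACY [9, 11]).** *A mechanism is $(\epsilon,\delta)$-private if for every analyst, all neighbors $X,X'$, and every event $E$ determined by the analyst's coins and the answers,*

$$\Pr_X[E]\le e^\epsilon\Pr_{X'}[E]+\delta .$$

We assume $0<\epsilon\le1$ and $0<\delta\le1/2$. Under adaptive composition the parameters $\epsilon$ and $\delta$ add [11]. If $X$ and $X'$ differ by the deletion of $r$ rows, then $r$ applications of the definition give

$$\Pr_X[E]\le e^{\epsilon r}\Big(\Pr_{X'}[E]+r\delta\Big).\tag{1}$$

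**DEFINITION 2 (ERROR AND SPREAD).** *A mechanism has error $\alpha$ and spread $\tau$, with failure probability $\beta$, if for every database and every analyst, with probability at least $1-\beta$, every answer is within $\alpha$ of its count and the answers to any two equivalent queries are within $\tau$ of each other.*

Consistency is the case $\tau=0$.

We use a generous notion of efficiency. Fix $n$, the schedule, and $\epsilon,\delta,\alpha,\tau,\beta$. An *efficient* mechanism is a family of randomized circuits of size polynomial in $\ell$, whose $\ell$th member meets these guarantees for rows and queries of length at most $\ell$. The polynomial may depend on the fixed parameters in any way. In particular, our lower bounds allow time exponential in $n$ and $T$. In the upper bounds we ignore the finite precision of sampling, which changes $\delta$ by an arbitrarily small amount.

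## 3. CONSISTENT DATABASES

The main theorem determines the price of consistency for every schedule. All implied constants are absolute.

**THEOREM 1.** *Fix a schedule with $T\ge2$.*

*(a) There is an $(\epsilon,\delta)$-private mechanism with $\tau=\beta=0$ and error $O(\min\{n,KL/\epsilon\})$. It uses only the counts of the queries, and given these it runs in time polynomial in $n$, $T$ and $L$.*

*(b) Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $\gamma=\beta+n\delta\le1/100$. Every efficient $(\epsilon,\delta)$-private mechanism for 3-CNF queries with spread $\tau\le\frac1{16}\min\{n,\ln(1/\gamma)/\epsilon\}$ has error*

$$\alpha\ \ge\ \tfrac1{100}\min\{n,\ K\ln(1/\gamma)/\epsilon\}.$$

When $\beta\le\delta\le\min\{n^{-2},10^{-5}\}$ we have $\delta\le\gamma\le2\sqrt\delta$, and the two bounds match. For larger $\beta$ they differ only in the logarithmic factor.

The next theorem treats much larger spreads.

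**THEOREM 2.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Let $\delta\le\min\{n^{-2},10^{-5}\}$, $\beta\le1/100$ and $T\ge2000L$. Every efficient $(\epsilon,\delta)$-private mechanism for $T$ fully adaptive 3-CNF queries with error $\alpha\le n/8$ has spread*

$$\tau=\Omega\big(\min\{n,\sqrt{TL}/\epsilon\}\big).$$

Independent noise attains this bound. Dagan and Kur [7, Theorem 1.1] show that for $L\le T/(\log^2T\,\log^4\log T)$, adding independent bounded noise answers $T$ adaptive queries with $(\epsilon,\delta)$-privacy and with error $O(\sqrt{TL}/\epsilon)$ always. Its spread is at most twice its error.

A query language is *closed under cases* if from queries $g_1,\dots,g_m$ on $\{0,1\}^d$ one can construct in polynomial time a query whose value on the row $(u,x)$, for $u\in[m]$, is $g_u(x)$.

**THEOREM 3.** *For a language closed under cases, the conclusion of Theorem 1(b) holds for all choices of the parameters if and only if equivalence in that language has no circuits of polynomial size.*

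**THEOREM 4.** *Let rows be arbitrary finite strings and let queries be programs that halt on every row. Any mechanism whose error is always at most $\sigma$ can be made always consistent by a computable post-processing of its answers, with error at most $(2T-1)\sigma$.*

### 3.1 Some Remarks on the Theorems

#### 3.1.1 All or Nothing.

Take the fully adaptive schedule and $\beta\le\delta\le\min\{n^{-2},10^{-5}\}$. If the permitted error is a large constant times $\min\{n,2^TL/\epsilon\}$, the spread can be zero. If it is a small constant times this quantity, the spread is $\Omega(\min\{n,\sqrt{L(T+L)}/\epsilon\})$. This follows from Theorem 1(b) when $T<2000L$ and from Theorem 2 otherwise.

#### 3.1.2 Is the Assumption Needed?

It is. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, small circuits decide equivalence of 3-CNFs. Recording and repeating the answers of [7] then gives $\tau=\beta=0$ and $\alpha=O(\sqrt{TL}/\epsilon)$. For $\epsilon=1$, $n=T$ large and $\delta=n^{-2}$, this violates the conclusions of Theorems 1(b) and 2.

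#### 3.1.3 Same Rows, Same Answer.

Suppose a mechanism promises, as the cell key method does, equal answers to queries that select the same rows. Then Section 5.3 applies to it directly. The bound of Theorem 1(b) holds with no complexity assumption, even for threshold queries on one attribute with $n$ values.

#### 3.1.4 The Hard Queries Are Simple.

All queries in our attack have the form $\Phi\wedge C$, where $\Phi$ is one fixed 3-CNF and $C$ is a conjunction of literals. They are cells of marginal tables over the rows that pass a fixed set of integrity checks.

#### 3.1.5 Other Definitions of Privacy.

The lower bounds also hold when databases have exactly $n$ rows and neighbors differ by replacing one. In Section 5.2, pad the database with a fixed row that violates $\Phi$, and shuffle it. They therefore hold for the confidence-based definition of [3] as well. For a belief supported on two values of a row, the change in confidence is the log-likelihood ratio, so that definition implies the replacement form of Definition 1.

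## 4. COMPUTING CONSISTENT ANSWERS

### 4.1 Lazy Rounding

For a width $W$ and an offset $x\in[W]$, let

$$\rho_x(c)=W\lceil(c-x)/W\rceil .$$

This is within $W$ of $c$. The mechanism never commits to an offset before the last round. It keeps an interval of offsets, all of which explain the answers given so far, and shrinks the interval in each round.

For round $i$, write $j=k-i+1$ and set

$$\lambda_i=\frac{\epsilon}{4j^2},\qquad \delta_i=\frac{\delta}{2^{j+2}},\qquad s_i=\Big\lceil\frac{\ln(1/\delta_i)}{\lambda_i}\Big\rceil .$$

Let $h_k=1$, $h_{i-1}=(T_i+1)(h_i+2s_i+1)$, and $W=2h_0$. If $W>n$, answer every query with $0$. Otherwise proceed as follows.

> **Lazy Rounding**$(T_1,\dots,T_k)$:
>
> 1. Set $I_0=[W]$.
> 2. In round $i=1,\dots,k$:
>
>    (a) Call an integer *blocked* if it lies outside $I_{i-1}$ or is congruent modulo $W$ to the count of a query of this round. Let $D(x)$ be the distance from $x$ to the nearest blocked integer.
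>
>    (b) Draw $x_i$ from $\{x:D(x)>h_i\}$ with probability proportional to $\exp(\lambda_iD(x))$.
>
>    (c) Set $I_i=\{x_i-h_i+1,\dots,x_i+h_i\}$. Answer a query of count $c$ with $\rho_{x_i}(c)$, clipped to $[0,n]$.

The next lemma shows that step (b) is always possible and is close to an ordinary exponential mechanism.

**LEMMA 5.** *Let $P_X$ be the distribution on all of $I_{i-1}$ with weights $\exp(\lambda_iD(x))$. Then $P_X[D(x)\le h_i]\le\delta_i$.*

PROOF. Drop the subscripts on $h,s,\lambda$, and let $A=2(T_i+1)$. The interval $I_{i-1}$ has $A(h+2s+1)\le W$ elements, of which at most $T_i$ are blocked. The rest form at most $T_i+1$ runs, so $D$ takes each value at most $A$ times on $I_{i-1}$.

The points with $D\le h$ therefore have total weight at most $A\sum_{v=0}^he^{\lambda v}\le Ae^{\lambda(h+1)}/\lambda$. At most $A(h+s+1)$ points have $D\le h+s$, so at least $As$ points have weight at least $e^{\lambda(h+s+1)}$. The probability in question is thus at most $e^{-\lambda s}/(\lambda s)\le\delta_i$. □

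PROOF OF THEOREM 1(a). *Consistency.* Since $D(x_i)>h_i$, the interval $I_i$ contains no blocked integer. Hence $I_i\subseteq I_{i-1}$, and for each count $c$ of round $i$ the function $x\mapsto\rho_x(c)$ is constant on $I_i$. So every answer in every round is the clipped value of $\rho_{x_k}(c)$. Equal counts receive equal answers.

*Error.* Unrolling the recursion gives $h_0=K+\sum_iK_i(2s_i+1)$. We have $K_i\le2^{1-j}K$ and $s_i=O(j^2(j+L)/\epsilon)$. Summing over $j$ gives $W=O(KL/\epsilon)$, and the error is at most $\min\{n,W\}$.

*Privacy.* Imagine that each $x_i$ is published, so that the state of the mechanism is public. Fix a round, its history, and neighbors $X,X'$. Let $c$ and $c'$ be their vectors of counts in this round. Each count differs by at most $1$, hence so does each $D(x)$, and therefore $P_X\le e^{2\lambda_i}P_{X'}$ pointwise.

Let $\tilde P_X$ be the distribution used in step (b). By Lemma 5 it is within $\delta_i$ of $P_X$ in total variation, and likewise for $X'$. On the support of $\tilde P_X$ we have $D(x)\ge2$, and so $\rho_x(c)=\rho_x(c')$. Given a set $E$ of outputs, let $F=\{x:(x,\rho_x(c'))\in E\}$. Then

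$$\Pr_X[E]=\tilde P_X(F)\le e^{2\lambda_i}\big(\tilde P_{X'}(F)+\delta_i\big)+\delta_i\le e^{2\lambda_i}\Pr_{X'}[E]+4\delta_i .$$

Since $\sum_i2\lambda_i\le\epsilon$ and $\sum_i4\delta_i\le\delta$, composition gives $(\epsilon,\delta)$-privacy. Each round examines at most $W\le n$ offsets, which gives the running time. □

### 4.2 Undecidable Query Languages

Two programs whose counts differ are inequivalent, so a search for a row that separates them must end. Bounded noise lets us certify privately that two counts differ, and the next algorithm searches only in that case.

> **Witness Search**$(\sigma)$: Start with an empty set $Z$ of rows. On query $f_t$:
>
> 1. Obtain the answer $y_t$ of the given mechanism.
> 2. For each $s<t$ with $|y_s-y_t|>2\sigma$, enumerate all strings until some $x$ has $f_s(x)\ne f_t(x)$, and add $x$ to $Z$.
> 3. If $f_t$ agrees on $Z$ with some earlier $f_s$, answer $a_t=a_s$. Otherwise answer $a_t=y_t$.

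PROOF OF THEOREM 4. The algorithm sees the database only through the $y_t$. In step 2 the two counts differ, so each search ends.

We claim that queries which agree on the current $Z$ have received equal answers. Enlarging $Z$ preserves this property, and so does step 3. Equivalent queries agree on every $Z$, so the answers are consistent.

If $a_t$ is copied from $a_s$, then step 2 did not separate the two queries, so $|y_t-y_s|\le2\sigma$. By induction $|a_t-y_t|\le2(t-1)\sigma$, and the error bound follows. □

With the noise of [7] the error is $O(T^{3/2}\sqrt L/\epsilon)$, however long the rows are. We do not know whether the exponent $3/2$ is optimal.

## 5. PROOF OF THE LOWER BOUNDS

The proof has two parts. We first show that an efficient mechanism may be assumed to know nothing about what a query does on rows that are absent from the database. The difficulty is to hide this information while keeping repeated queries exactly equivalent. We then attack such mechanisms by purely probabilistic arguments.

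### 5.1 Hard Distributions from Worst-Case Hardness

The following is a standard use of the minimax theorem (compare [17]).

**LEMMA 6.** *Let $\mathcal Y,\mathcal N\subseteq\{0,1\}^\ell$ be disjoint and nonempty, let $s\ge\ell$, and let $0<\eta<1$. At least one of the following holds.*

*(i) There are distributions $Y$ on $\mathcal Y$ and $N$ on $\mathcal N$ that no circuit of size $s$ distinguishes with advantage greater than $\eta$.*

*(ii) Some circuit of size $O(s\ell/\eta^2)$ accepts all of $\mathcal Y$ and rejects all of $\mathcal N$.*

PROOF. Suppose (i) fails. Then for every distribution on pairs $(y,z)\in\mathcal Y\times\mathcal N$, some circuit $C$ of size at most $s+1$ has $E[C(y)-C(z)]>\eta$. By the minimax theorem, a single distribution on such circuits has $E_C[C(y)]-E_C[C(z)]\ge\eta$ for every pair. By Hoeffding's inequality and a union bound, there are $O(\ell/\eta^2)$ circuits whose average is within $\eta/3$ of $E_C[C(\cdot)]$ on every input. Comparing this average with a threshold gives (ii). □

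### 5.2 Blind Mechanisms

A *set mechanism* on a finite universe $U$ has elements of $U$ as rows and subsets of $U$ as queries. Equivalence is then equality. Such a mechanism is described by its *table* $p_X(a\mid S)$, the probability of the answers $a=(a_1,\dots,a_T)$ to the fixed queries $S=(S_1,\dots,S_T)$.

The table also governs adaptive interaction. Against a deterministic analyst, a transcript $(S,a)$ has probability $p_X(a\mid S)$ if the analyst asks $S$ upon receiving $a$, and probability zero otherwise.

Call the mechanism *blind* if $p_X(a\mid S)$ is unchanged when elements that do not occur in $X$ are removed from the sets $S_t$.

**LEMMA 7.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $M$ be an efficient mechanism for 3-CNF queries. On every finite $U$ there is a blind set mechanism with the same schedule and the same $n,\epsilon,\delta,\alpha,\tau,\beta$.*

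PROOF. Fix $\eta>0$ and a polynomial $s$, to be specified below. Apply Lemma 6 to the satisfiable and the unsatisfiable 3-CNFs with $\ell$ clauses and $\ell$ variables, written as strings of length $O(\ell\log\ell)$. Alternative (ii) cannot hold for every $\ell\ge2$. So for some $\ell$ there are distributions $Y$ on satisfiable formulas and $N$ on unsatisfiable formulas that circuits of size $s(\ell)$ distinguish with advantage at most $\eta$.

*The key.* Independently for each $u\in U$ and $t\in[T]$, draw a uniform bit $b=b_{u,t}$ and formulas $\varphi_{u,t,b}\sim Y$ and $\varphi_{u,t,1-b}\sim N$. Give each formula its own variables. Introduce further variables $y_u$ and $z_{u,t,c}$, and let

$$\Phi=\bigwedge_{u,t}\big(y_u\leftrightarrow(z_{u,t,0}\vee z_{u,t,1})\big)\ \wedge\ \bigwedge_{u,t,c}\big(z_{u,t,c}\to\varphi_{u,t,c}\big).$$

We write $\Phi$ as a 3-CNF, expressing each $z\to(l_1\vee l_2\vee l_3)$ as $(\neg z\vee l_1\vee v)\wedge(\neg v\vee l_2\vee l_3)$ with a new variable $v$. An unsatisfiable formula forces its $z$ to be $0$. Hence every assignment satisfying $\Phi$ has

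$$z_{u,t,1-b_{u,t}}=0,\qquad z_{u,t,b_{u,t}}=y_u\qquad\text{for all }u,t.\tag{2}$$

*Rows.* Encode $u$ by the following assignment $e(u)$. Set $y_u=1$. For every $t$, set $z_{u,t,b_{u,t}}=1$, give $\varphi_{u,t,b_{u,t}}$ its first satisfying assignment, and set $v=\neg l_1$ for each of its clauses. Set all other variables to $0$. Then $e(u)$ satisfies $\Phi$, and it depends only on the part of the key indexed by $u$.

*Queries.* Encode a set $S$, asked as the $t$th query, by

$$F_{t,S}=\Phi\wedge\bigwedge_u\neg z_{u,t,c_u},\qquad c_u=b_{u,t}\oplus\mathbf 1[u\in S].$$

By (2), $F_{t,S}$ is equivalent to $\Phi\wedge\bigwedge_{u\notin S}\neg y_u$, which does not depend on $t$. Thus equal sets give equivalent queries, and $e(u)$ satisfies $F_{t,S}$ exactly when $u\in S$.

For each fixed key, running $M$ on the encoded rows and queries is therefore a set mechanism with the required parameters. The tables of such mechanisms form a compact convex set $\mathcal P$. Indeed, privacy, error and spread amount to finitely many non-strict linear inequalities, since it suffices to consider deterministic analysts. The condition that answers do not depend on later rounds is also linear. So the average $p$ of our tables over the key lies in $\mathcal P$.

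*Approximate blindness.* Fix $X$, $S$ and $a$, and remove from one set $S_t$ an element $u$ that does not occur in $X$. The input to $M$ depends on the $(u,t)$ part of the key only through the two formulas and the bit $c=c_u$ used in the $t$th query. This bit is uniform both before and after the removal. Given $c$, the pair $(\varphi_{u,t,c},\varphi_{u,t,1-c})$ has distribution $N\times Y$ before the removal and $Y\times N$ after it.

Compare each of these with $N\times N$, so that only one formula changes. Fix the other formula, the bit $c$, the rest of the key, the encoded rows and the coins of $M$. Whether $M$ answers $a$ is then a function of the remaining formula, computed by a circuit of size polynomial in $\ell$. We take $s$ to be this polynomial. The removal therefore changes $p_X(a\mid S)$ by at most $2\eta$.

Now let $\eta\to0$. The resulting tables have a limit point in $\mathcal P$, and this limit is blind. □

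For a blind mechanism and a fixed $X$, we may intersect every query with $X$ before submitting it without changing the distribution of the answers. Applying Definition 2 to the analyst who does so yields the following.

> $(*)$ With probability at least $1-\beta$, any two queries that select the same rows of $X$ receive answers within $\tau$ of each other.

### 5.3 Searching for a Step

PROOF OF THEOREM 1(b). Let

$$r=\min\{n,\lfloor\ln(1/\gamma)/(2\epsilon)\rfloor\},\qquad m=\min\{K-2,\lfloor n/r\rfloor\}.$$

Both are positive, since $\gamma\le1/100$ and $K\ge3$. Moreover $r\ge\frac14\min\{n,\ln(1/\gamma)/\epsilon\}$, so $\tau\le r/4$. As $mr\ge\min\{Kr/3,n/2\}$, it suffices to prove $\alpha\ge mr/8$. Suppose that $\alpha<mr/8$, and use Lemma 7 to pass to a blind mechanism on $U=[m]$.

Choose $V\subseteq[m]$ uniformly at random, and let the database $X_V$ hold $r$ copies of each element of $V$.

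The analyst, who does not know $V$, considers positions $0,1,\dots,K$. Position $p$, for $0<p<K$, holds the query $[\min\{p-1,m\}]$. An answer to the query $[j]$ is *high* if it exceeds $mr/8+jr/4$, and *low* otherwise. Position $0$ is declared low and position $K$ high.

The analyst maintains a low position and a high position to its right, starting from $0$ and $K$. In round $i$ it asks the $T_i$ equally spaced positions between the two, and moves to a consecutive low–high pair. The distance between the two positions is then $K/K_i$. It ends with a low position $p$ and a high position $p+1$. It outputs $J=p$ if $1\le p\le m$, and $J=\bot$ otherwise. When $J\ne\bot$, the queries $[J-1]$ and $[J]$ have both been asked, and their answers differ by more than $r/4\ge\tau$.

*The search often succeeds.* Suppose that $|V|\ge m/2$ and that all answers are within $\alpha$ of their counts. Then any answer to $[0]$ is low. Any answer to $[m]$ exceeds $3mr/8$ and is high. So $J\ne\bot$, and

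$$\Pr[J\ne\bot]\ge(1-\beta)/2\ge0.495.\tag{3}$$

*It rarely names an absent element.* If $J\in[m]\setminus V$, then $[J-1]$ and $[J]$ select the same rows. By $(*)$,

$$\Pr[J\in[m]\setminus V]\le\beta.\tag{4}$$

*By privacy, it rarely names a present one.* For each $j$, pair every $V$ containing $j$ with $V\setminus\{j\}$ and apply (1):

$$\begin{aligned}\Pr[J\in V]&=\sum_{j}\sum_{V\ni j}2^{-m}\Pr_{X_V}[J=j]\\&\le\sum_j\sum_{V\not\ni j}2^{-m}e^{\epsilon r}\Big(\Pr_{X_V}[J=j]+r\delta\Big)\\&\le e^{\epsilon r}\big(\Pr[J\in[m]\setminus V]+n\delta\big).\end{aligned}\tag{5}$$

Since $e^{\epsilon r}\le\gamma^{-1/2}$, inequalities (4) and (5) give $\Pr[J\ne\bot]\le\beta+\sqrt\gamma\le0.11$. This contradicts (3). □

### 5.4 Fingerprinting Inside a Step

A fingerprinting attack on a group of rows needs the mechanism to distinguish "none of the group" from "all of the group". Accuracy ensures this only for groups larger than $\alpha$. Here a search first finds a much smaller group on which the mechanism has already made the distinction. Small spread then obliges it to keep doing so.

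PROOF OF THEOREM 2. Let

$$r=\min\{n,\lfloor L/(4\epsilon)\rfloor\},\qquad \kappa=\min\big\{\lfloor n/r\rfloor,\ \lfloor\sqrt{T/(2000L)}\rfloor\big\}.$$

Both are positive, and $\kappa r=\Omega(\min\{n,\sqrt{TL}/\epsilon\})$. Suppose for contradiction that $\tau\le\kappa r/4$.

Let $m$ be the largest power of two with $m\kappa r\le n$, so that $m\kappa r>n/2\ge4\alpha$. By Lemma 7, pass to a blind mechanism on $U=[m]\times[\kappa]$. Let $X$ hold $r$ copies of every element of $U$, and write $B_j=[j]\times[\kappa]$.

*The search.* The analyst asks $B_0$ and $B_m$. It then bisects the range of indices, always keeping the half across which the answer increases more. After $2+\log_2m\le2+L<T/2-1$ queries it has an index $J$, with answers $a^-$ to $B_{J-1}$ and $a^+$ to $B_J$. If the first two answers are accurate, then

$$a^+-a^-\ge(m\kappa r-2\alpha)/m>\kappa r/2\ge2\tau.\tag{6}$$

*The fingerprints.* Let $q=\lceil T/2\rceil\ge1000\kappa^2L$. For $t=1,\dots,q$, the analyst does the following.

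1. Draw $\theta_t$ uniformly from the part of $[0,\pi/2]$ where $\sin^2\theta\in[\frac1{4\kappa},1-\frac1{4\kappa}]$, and put $p_t=\sin^2\theta_t$.
2. Draw independent bits $x_{t,1},\dots,x_{t,\kappa}$ of mean $p_t$, and ask $B_{J-1}\cup\{(J,i):x_{t,i}=1\}$.
3. Set $b_t=1$ if the answer exceeds $(a^-+a^+)/2$, and $b_t=0$ otherwise.

Let $\xi_{t,i}=(x_{t,i}-p_t)/\sqrt{p_t(1-p_t)}$. The analyst *accuses* $(J,i)$ if $\sum_tb_t\xi_{t,i}\ge q/(4\pi\kappa)$.

*On $X$, some element is accused.* Define $\tilde b_t$ to be $0$ if all the $x_{t,i}$ are $0$, to be $1$ if all are $1$, and to be $b_t$ otherwise. In the first two cases the query is $B_{J-1}$ or $B_J$. So by (6), with probability at least $1-\beta$ we have $\tilde b_t=b_t$ for all $t$.

Condition on everything before step $t$, and let $G(p)=E[\tilde b_t\mid p_t=p]$. The mechanism sees $p_t$ only through the bits, so

$$G(p)=\sum_{x\in\{0,1\}^\kappa}p^{|x|}(1-p)^{\kappa-|x|}H(x)$$

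for some $H$ with values in $[0,1]$, where $H(0^\kappa)=0$ and $H(1^\kappa)=1$. Hence $G(\frac1{4\kappa})\le\frac14$ and $G(1-\frac1{4\kappa})\ge\frac34$. Put $D_t=\tilde b_t\sum_i\xi_{t,i}$. Differentiating $G$ gives

$$E[D_t\mid p_t=p]=\sqrt{p(1-p)}\,G'(p)=\tfrac12\,\frac{d}{d\theta}G(\sin^2\theta).$$

The range of $\theta$ has length at most $\pi/2$, so the conditional mean of $D_t$ is at least $\frac12\cdot\frac12\cdot\frac2\pi=\frac1{2\pi}$. Its conditional second moment is at most $\kappa$. Chebyshev's inequality, applied to the sum of the martingale differences, gives

$$\Pr\Big[\sum_tD_t<\frac q{4\pi}\Big]\le\frac{16\pi^2\kappa}q<0.02.$$

So with probability at least $0.97$ the $\kappa$ scores sum to at least $q/(4\pi)$, and some element is accused.

*An absent element is rarely accused.* Fix $(j,i)$ and delete its $r$ copies from $X$. It can be accused only if $J=j$. Condition on such an outcome of the search, on all the $p_t$, on all bits $x_{t,i'}$ with $i'\ne i$, and on all the answers. By blindness the bits $x_{t,i}$ are still independent with means $p_t$.

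The terms $b_t\xi_{t,i}$ are therefore independent, with mean $0$, variance at most $1$ and absolute value at most $2\sqrt\kappa$. Let $\lambda=1/(8\pi\kappa)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $E[\exp(\lambda b_t\xi_{t,i})]\le e^{\lambda^2}$. The threshold for accusation is $2\lambda q$. By Markov's inequality, $(j,i)$ is accused with probability at most

$$e^{-\lambda^2q}=\exp\big(-q/(64\pi^2\kappa^2)\big)\le\delta .$$

By (1), on $X$ itself each element is accused with probability at most $e^{\epsilon r}(1+r)\delta\le2r\delta^{3/4}$. Summing over the $m\kappa$ elements, the probability of any accusation is at most $2n\delta^{3/4}\le2\delta^{1/4}<0.12$. This contradicts the bound $0.97$ above. □

### 5.5 Other Query Languages

PROOF OF THEOREM 3. If equivalence has small circuits, recording and repeating answers beats the bound, as in Section 3.1.2. Suppose that it does not, and that some efficient mechanism violates the conclusion of Theorem 1(b). Take $r$ and $m$ as in Section 5.3.

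Consider pairs $(g,h)$ of queries of length at most $\ell$ on rows of a given length $d\le\ell$. Let $\mathcal N$ be the set of equivalent pairs. Let $\mathcal Y$ be the set of pairs having a row $w$ with $g(w)=0$ and $h(w)=1$. A circuit separating these sets decides equivalence when run on both $(g,h)$ and $(h,g)$. So by Lemma 6, for any polynomial $s$ and any $\eta>0$, there are $d$ and $\ell$ with distributions $Y$ on $\mathcal Y$ and $N$ on $\mathcal N$ that circuits of size $s(\ell)$ distinguish with advantage at most $\eta$.

For each $u\in[m]$, draw $(g_u,h_u)\sim Y$ independently, and choose a corresponding row $w_u$. Encode $u$ as the row $(u,w_u)$. Encode a set $S$ as the query that applies $h_u$ in case $u\in S$ and $g_u$ in case $u\notin S$. This encoding preserves counts and neighbors, so (3) and (5) hold for the analyst of Section 5.3.

It remains to replace (4). Fix $V$, and redraw the pairs with $u\notin V$ from $N$, one at a time. The rows $w_u$ of these pairs are not in the database. Hence, with everything else fixed, the experiment is a circuit of polynomial size in the pair being redrawn. Taking $s$ to be this size, the probability that $J\in[m]\setminus V$ changes by at most $m\eta$ in total.

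After the redrawing, $[u-1]$ and $[u]$ are encoded by equivalent queries for every $u\notin V$, so that probability is at most $\beta$. Thus (4) holds with $\beta+m\eta$ in place of $\beta$. For small enough $\eta$, this and (5) again contradict (3). □
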